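\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sr}{\mathcal{S}}
\newcommand{\Lr}{\mathcal{L}}
\newcommand{\Ir}{\mathcal{I}}
\newcommand{\Fr}{\mathcal{F}}

\begin{document}

{\noindent\LARGE\bf A Short Convergence Proof for the Stochastic Approximation of the Empirical Fisher Information Matrix\par}
\vspace{0.6cm}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf\large Abstract}\\
In a latent variable model, the empirical Fisher information matrix can be computed along with the parameter estimate by a stochastic approximation EM (SAEM) algorithm. Delattre and Kuhn deduced the almost sure convergence of this procedure from the SAEM theorem of Delyon, Lavielle and Moulines, which rests on a general theorem on Robbins--Monro schemes and on Sard's theorem. We give a direct proof that needs none of these three results. Once the simulation noise is subtracted from the sufficient statistics, the maximisation step maximises an average of the usual EM lower bounds of the log-likelihood. The increments of this maximum control the distance between the statistics and their conditional expectations, and it remains to sum them. The only result quoted is the Robbins--Siegmund form of the supermartingale convergence theorem, applied once to a linear recursion. Two of the original assumptions become unnecessary, including a differentiability condition whose order grows with the sample size.

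\section{Introduction}

Standard errors of maximum likelihood estimates are usually obtained from an estimate of the Fisher information matrix (FIM). When the model has latent variables, such estimates seldom have a closed form. The observed FIM can be approximated through the formula of Louis \cite{Louis}, at the price of second derivatives of the complete log-likelihood. Delattre and Kuhn \cite{DK} (see \cite{DK23} for the journal version) use instead the empirical second moment of the individual scores. They compute it by running the SAEM algorithm of \cite{DLM} with one sufficient statistic per individual. Their main result, Theorem 3.4 of \cite{DK}, says that the parameter iterates approach the stationary points of the log-likelihood, and that the matrix iterates approach the corresponding information matrices.

The proof in \cite{DK} is a reduction to Theorem 5 of \cite{DLM}, where the work is done. There the log-likelihood, composed with the maximisation step, is shown to provide a Lyapunov function. Its critical values are handled by Sard's theorem, and a general convergence theorem for Robbins--Monro schemes is proved and applied. The same kind of Lyapunov function underlies the extensions to Markovian simulation \cite{KL} and to online estimation \cite{CM}. It is also used in more direct recent analyses, which rely on a Lipschitz gradient and a quantitative descent condition \cite{KMMW,DFMW,RoS}. A second line of work views EM \cite{DLR} as the maximisation of a lower bound of the log-likelihood \cite{NH}. For stochastic majorisation--minimisation algorithms, \cite{MBPS} and \cite{Mairal} prove convergence by following the optimal value of a running average of such bounds. Their results do not cover SAEM, in which the simulated complete log-likelihood gives a lower bound only in conditional expectation.

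The purpose of this note is to prove the theorem of \cite{DK} from first principles. Two ideas are borrowed. The first is to follow the maximum of the averaged bounds, as in \cite{NH,MBPS,Mairal}; the argument of \cite{Mairal} is the closest to ours. The second is to isolate the noise in an auxiliary linear recursion, as is customary in the analysis of Q-learning \cite{Tsitsiklis}. Our contribution is to observe that, for SAEM, they combine into the single inequality \eqref{eq:key} below, from which the convergence of the statistics, of the parameter and of the matrix all follow.

Section 2 introduces the model and the one analytical estimate that we need. Section 3 recalls the algorithm and proves the theorem. Section 4 gives an example and compares the proof with earlier ones, and Section 5 concludes. The assumptions are listed in the Appendix.

\section{The empirical Fisher information matrix in latent variable models}

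\subsection{Model and notation}

The observations $y_1,\dots,y_n$ are fixed and left out of the notation. The parameter $\theta$ ranges over an open set $\Theta\subset\R^q$. With respect to a $\sigma$-finite measure $\mu_i$ on the space of the latent variable $z_i$, individual $i$ has complete likelihood
\begin{equation}\label{eq:model}
f_i(z_i;\theta)=\exp L_i(S_i(z_i);\theta),\qquad
L_i(s_i;\theta)=-\psi_i(\theta)+\langle s_i,\phi_i(\theta)\rangle ,
\end{equation}
where $S_i$ has values in an open set $\Sr_i\subset\R^{m_i}$. Its observed log-likelihood is the real-valued function $l_i(\theta)=\log\int f_i(z_i;\theta)\,\mu_i(dz_i)$. The empirical FIM is
\[
I_{n,sco}(\theta)=\frac1n\sum_{i=1}^n\partial_\theta l_i(\theta)\,\partial_\theta l_i(\theta)^t .
\]

Write $S=(S_1,\dots,S_n)$, $\phi=(\phi_1,\dots,\phi_n)$, $\Sr=\prod_i\Sr_i$, $\mu=\bigotimes_i\mu_i$, $l=\sum_i l_i$ and $L(s;\theta)=\sum_iL_i(s_i;\theta)$. Note that $L$ is affine in $s$. Given the observations, $Z=(Z_1,\dots,Z_n)$ has density
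\[
p(z;\theta)=\exp\big(L(S(z);\theta)-l(\theta)\big)
\]
with respect to $\mu$. We denote by $\E_\theta$ the expectation under this density and by $\hat\theta(s)$ the maximiser of $L(s;\cdot)$ given by (M5). Finally we set
\[
\bar s(\theta)=\E_\theta[S(Z)],\qquad h(s)=\bar s(\hat\theta(s))-s .
\]

The regularity assumptions enter through two immediate consequences. By (M2'), (M3) and (M5), the maps $\psi_i$, $\phi$, $\bar s$, $\hat\theta$ and $h$ are continuously differentiable on open sets, hence Lipschitz on compact subsets. By (M3) and (SAEM4), $\E_\theta\|S(Z)\|^2$ is continuous in $\theta$, hence bounded on compact subsets of $\Theta$.

\subsection{Analytical bounds on the Kullback--Leibler divergence}

Let $K(\theta,\theta')=\E_\theta[\log p(Z;\theta)-\log p(Z;\theta')]$. Substituting the expression of $p$ gives the basic identity of the EM algorithm \cite{DLR}:
\begin{equation}\label{eq:EM}
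l(\theta')-K(\theta,\theta')=L(\bar s(\theta);\theta')+\big[\,l(\theta)-L(\bar s(\theta);\theta)\,\big].
\end{equation}
The term in brackets does not depend on $\theta'$. The next proposition gathers classical facts: the comparison of means through the Hellinger distance (see \textit{e.g.} \cite{Stuart}) and Fisher's identity.

\begin{proposition}\label{prop:KL}
Assume (M1'), (M2'), (M3) and (SAEM4). For every compact set $T\subset\Theta$ there are $c,C>0$ such that
\begin{equation}\label{eq:KL}
c\,\|\bar s(\theta)-\bar s(\theta')\|^2\;\le\;K(\theta,\theta')\;\le\;C\,\|\theta-\theta'\|^2
\qquad(\theta,\theta'\in T).
\end{equation}
Moreover each $l_i$ is differentiable on $\Theta$, and
\begin{equation}\label{eq:fisher}
\partial_\theta l_i(\theta)=\partial_\theta L_i(s_i;\theta)\big|_{s_i=\bar s_i(\theta)} .
\end{equation}
\end{proposition}

\begin{proof}
Put $p=p(\cdot;\theta)$ and $p'=p(\cdot;\theta')$, and let $M>0$ bound $\E_\theta\|S(Z)\|^2$ on $T$. The inequality $\log x\ge2(1-x^{-1/2})$ gives $K(\theta,\theta')\ge\int(\sqrt p-\sqrt{p'})^2d\mu$. Hence, by the Cauchy--Schwarz inequality,
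\[
\Big\|\int S\,(p-p')\,d\mu\Big\|^2
\le\int\|S\|^2(\sqrt p+\sqrt{p'})^2d\mu\int(\sqrt p-\sqrt{p'})^2d\mu
\le4M\,K(\theta,\theta'),
\]
which is the lower bound. Since $K\ge0$, identity \eqref{eq:EM} yields
\[
K(\theta,\theta')\le K(\theta,\theta')+K(\theta',\theta)
=\langle\bar s(\theta)-\bar s(\theta'),\,\phi(\theta)-\phi(\theta')\rangle ,
\]
and the upper bound follows because $\bar s$ and $\phi$ are Lipschitz on $T$. Finally, \eqref{eq:EM} and \eqref{eq:KL} also apply to individual $i$ taken alone. As $\theta'\to\theta$ they give
\[
l_i(\theta')-l_i(\theta)=L_i(\bar s_i(\theta);\theta')-L_i(\bar s_i(\theta);\theta)+O(\|\theta'-\theta\|^2),
\]
which proves \eqref{eq:fisher}.
\end{proof}

\section{Convergence of the stochastic approximation algorithm}

\subsection{Description of the algorithm}

For $s\in\Sr$, define the continuous functions
\[
\Delta_i(s)=\partial_\theta L_i(s_i;\theta)\big|_{\theta=\hat\theta(s)},\qquad
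\Phi_n(s)=\frac1n\sum_{i=1}^n\Delta_i(s)\Delta_i(s)^t .
\]
The algorithm of \cite{DK} starts from arbitrary $s^0$ and $\theta_0$, and performs the following steps for $k\ge0$.
\begin{itemize}
\item \textbf{Simulation:} draw $Z^{k+1}$ with density $p(\cdot;\theta_k)$.
\item \textbf{Stochastic approximation:} set $s^{k+1}=(1-\gamma_{k+1})s^k+\gamma_{k+1}S(Z^{k+1})$.
\item \textbf{Maximisation:} set $\theta_{k+1}=\hat\theta(s^{k+1})$.
\end{itemize}
After $k\ge1$ iterations, it returns $\theta_k$ and the matrix $I^k_{n,sco}=\Phi_n(s^k)$.

\subsection{The convergence theorem and its proof}

We quote one result, a special case of Theorem 1 of Robbins and Siegmund \cite{RS}.
\begin{quote}
\textbf{(RS)} Let $X_k,a_k,b_k$ be finite nonnegative random variables, adapted to a filtration $(\Fr_k)$, such that $\E[X_{k+1}\mid\Fr_k]\le X_k-a_k+b_k$ for all $k$. Then, almost surely on $\{\sum_kb_k<\infty\}$, the sequence $(X_k)$ has a finite limit and $\sum_ka_k<\infty$.
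\end{quote}

\begin{theorem}\label{thm:main}
Let (M1'), (M2'), (M3), (M5), (SAEM1), (SAEM3) and (SAEM4) hold, and suppose that the closure of $\{s^k:k\ge1\}$ is almost surely a compact subset of $\Sr$. Put
\[
\Lr=\{\theta\in\Theta:\partial_\theta l(\theta)=0\},\qquad
\Ir=\{I_{n,sco}(\theta):\theta\in\Lr\}.
\]
Then, for any fixed $n\ge1$ and any $\theta_0\in\Theta$, almost surely
\[
s^k-\bar s(\theta_k)\to0,\qquad d(\theta_k,\Lr)\to0,\qquad d(I^k_{n,sco},\Ir)\to0 .
\]
\end{theorem}

The last two limits are Theorem 3.4 of \cite{DK}, where (M4) and (SAEM2) are assumed in addition. The elements of $\Ir$ are written $I(\theta)$ there. Since the sample is fixed, this has to be read as $I_{n,sco}(\theta)$; see Section \ref{sec:example}.

\begin{proof}
\emph{Step 1: subtracting the noise.} Let
\[
u^0=\bar s(\theta_0),\qquad u^{k+1}=(1-\gamma_{k+1})u^k+\gamma_{k+1}\bar s(\theta_k),\qquad e^k=s^k-u^k .
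\]
Then $e^{k+1}=(1-\gamma_{k+1})e^k+\gamma_{k+1}\big(S(Z^{k+1})-\bar s(\theta_k)\big)$. By (SAEM3) the last term is centred given $\Fr_k$. Since $\gamma_{k+1}\in[0,1]$, we get
\[
\E\big[\|e^{k+1}\|^2\mid\Fr_k\big]\le\|e^k\|^2-\gamma_{k+1}\|e^k\|^2+\gamma_{k+1}^2\,\E_{\theta_k}\|S(Z)\|^2 .
\]
Almost surely $(\theta_k)$ stays in a compact subset of $\Theta$, so the last term is summable. By (RS), $\|e^k\|^2$ converges and $\sum_k\gamma_{k+1}\|e^k\|^2$ is finite. The limit is zero because $\sum_k\gamma_k=\infty$. Thus, almost surely,
\begin{equation}\label{eq:noise}
e^k\to0\qquad\text{and}\qquad\sum_k\gamma_{k+1}\|e^k\|^2<\infty .
\end{equation}

The rest of the proof is deterministic. Fix a trajectory satisfying \eqref{eq:noise} and the compactness hypothesis. Let $B\subset\Sr$ be a compact neighbourhood of the closure of $\{s^k:k\ge1\}$. The compact set $T=\hat\theta(B)\cup\{\theta_0\}$ contains every $\theta_k$. Since $e^k\to0$, there is $k_0\ge1$ such that $u^k\in B$ for all $k\ge k_0$. For these $k$ put $\tau_k=\hat\theta(u^k)\in T$. As $\theta_k=\hat\theta(s^k)$ and $\hat\theta$ is Lipschitz on $B$,
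\begin{equation}\label{eq:tau}
\|\theta_k-\tau_k\|\le C\|e^k\| .
\end{equation}
Here and below, $c$ and $C$ are positive constants that may depend on the trajectory and change from line to line, but do not depend on $k$.

\medskip
\emph{Step 2: the ascent inequality.} Average the divergences in the same way as the statistics:
\[
D_0=K(\theta_0,\cdot),\qquad D_{k+1}=(1-\gamma_{k+1})D_k+\gamma_{k+1}K(\theta_k,\cdot).
\]
Then $u^k=\sum_jw_{kj}\,\bar s(\theta_j)$ and $D_k=\sum_jw_{kj}\,K(\theta_j,\cdot)$ are finite convex combinations with the same weights. By \eqref{eq:EM}, and because $L$ is affine in $s$, the function $l-D_k$ differs from $L(u^k;\cdot)$ by a constant. For $k\ge k_0$ it is therefore maximal at $\tau_k$, and
\[
W_k:=\max_\Theta\,(l-D_k)=l(\tau_k)-D_k(\tau_k)\le\max_T l<\infty .
\]
Evaluating $l-D_{k+1}$ at the previous maximiser $\tau_k$ gives
\[
W_{k+1}\ge l(\tau_k)-D_{k+1}(\tau_k)=W_k+\gamma_{k+1}D_k(\tau_k)-\gamma_{k+1}K(\theta_k,\tau_k).
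\]
By \eqref{eq:KL} and \eqref{eq:tau}, $K(\theta_k,\tau_k)\le C\|e^k\|^2$. By \eqref{eq:KL} and the convexity of the squared norm,
\[
D_k(\tau_k)\ge c\sum_jw_{kj}\|\bar s(\theta_j)-\bar s(\tau_k)\|^2
\ge c\,\|u^k-\bar s(\tau_k)\|^2=c\,\|h(u^k)\|^2 .
\]
Hence
\begin{equation}\label{eq:key}
W_{k+1}-W_k\;\ge\;c\,\gamma_{k+1}\|h(u^k)\|^2-C\,\gamma_{k+1}\|e^k\|^2\qquad(k\ge k_0).
\end{equation}
We sum over $k$. As $(W_k)$ is bounded above, \eqref{eq:noise} gives
\begin{equation}\label{eq:sum}
\sum_{k\ge k_0}\gamma_{k+1}r_k^2<\infty,\qquad\text{where } r_k=\|h(u^k)\|+\|e^k\| .
\end{equation}

\medskip
\emph{Step 3: $h(s^k)$ tends to zero.} For $k\ge k_0$ we have
\[
u^{k+1}-u^k=\gamma_{k+1}\big(h(u^k)+\bar s(\theta_k)-\bar s(\tau_k)\big).
\]
This has norm at most $C\gamma_{k+1}r_k$, by \eqref{eq:tau} and because $\bar s$ is Lipschitz on $T$. As $h$ is Lipschitz on $B$, it follows that $\|h(u^{k+1})\|\le\|h(u^k)\|+C\gamma_{k+1}r_k$. Squaring, and using $\|h(u^k)\|\le r_k$ and $\gamma_{k+1}\le1$, we obtain
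\[
\|h(u^{k+1})\|^2\le\|h(u^k)\|^2+C\gamma_{k+1}r_k^2 .
\]
So $\|h(u^k)\|^2+C\sum_{j\ge k}\gamma_{j+1}r_j^2$ is nonincreasing, and $\|h(u^k)\|$ converges. By \eqref{eq:sum} and $\sum_k\gamma_k=\infty$, the limit is zero. Since $\|h(s^k)-h(u^k)\|\le C\|e^k\|$, we conclude that $\bar s(\theta_k)-s^k=h(s^k)\to0$.

\medskip
\emph{Step 4: the limit points.} Any subsequence of $(s^k)$ has a further subsequence converging to some $s^*\in B$. Put $\theta^*=\hat\theta(s^*)$. Step 3 gives $s^*=\bar s(\theta^*)$, so $\Delta_i(s^*)=\partial_\theta l_i(\theta^*)$ for every $i$, by \eqref{eq:fisher}. Therefore
\[
\Phi_n(s^*)=I_{n,sco}(\theta^*)\qquad\text{and}\qquad
\partial_\theta l(\theta^*)=\partial_\theta L(s^*;\theta)\big|_{\theta=\theta^*}=0,
\]
the last equality because $\theta^*$ maximises $L(s^*;\cdot)$ on the open set $\Theta$. Along this further subsequence, $\theta_k\to\theta^*\in\Lr$ and $I^k_{n,sco}\to I_{n,sco}(\theta^*)\in\Ir$. As the first subsequence was arbitrary, both distances tend to zero.
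\end{proof}

\begin{remark}
If the stationary points are isolated, as in (LOC1), then $s^k$, $\theta_k$ and $I^k_{n,sco}$ converge almost surely. Indeed, by Step 4 the limit points of the bounded sequence $(u^k)$ lie in the finite set $\bar s(\Lr\cap T)$. Since $u^{k+1}-u^k\to0$, there is only one.
\end{remark}

\section{Illustration and comparison}

\subsection{A Gaussian example}\label{sec:example}

Let $Z_i\sim\mathcal N(\theta,1)$ and $Y_i\mid Z_i\sim\mathcal N(Z_i,1)$, and write $\bar y$ for the sample mean. After the factors free of $\theta$ are absorbed into $\mu_i$, this is model \eqref{eq:model} with $S_i(z_i)=z_i$, $\phi_i(\theta)=\theta$ and $\psi_i(\theta)=\theta^2/2$. One finds
\[
\hat\theta(s)=\frac1n\sum_is_i,\qquad
\bar s_i(\theta)=\frac{y_i+\theta}2,\qquad
\Phi_n(s)=\frac1n\sum_i\big(s_i-\hat\theta(s)\big)^2,\qquad
\Lr=\{\bar y\}.
\]
The limit given by the theorem is $I_{n,sco}(\bar y)=\frac1{4n}\sum_i(y_i-\bar y)^2$, whereas the exact Fisher information is $1/2$. For $n=1$ one even has $I^k_{n,sco}=0$ for all $k$. This is why $\Ir$ must be defined with the empirical matrix.

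The example also shows the role of the first limit in Theorem \ref{thm:main}. Let $n\ge2$. On the whole hyperplane $\{\hat\theta(s)=\bar y\}$ the parameter is stationary and the gradient of $l\circ\hat\theta$ vanishes. Yet $\Phi_n$ takes every nonnegative value on this hyperplane, and $h$ vanishes at only one of its points. Thus the convergence of the parameter does not by itself determine the limit of the matrix. One also needs the individual statistics to approach their conditional expectations, a point which the proof in \cite{DK} states without a separate argument.

\subsection{Comparison with other proofs}

Written out in full, the proof through \cite{DLM} works with $V=-l\circ\hat\theta$ and requires:
\begin{itemize}
\item[(a)] a localised martingale argument for the noise;
\item[(b)] a computation with the Hessian of $L$, to show that $\langle\partial_sV,h\rangle\le0$ and to identify the case of equality;
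\item[(c)] Sard's theorem, to show that the critical values of $V$ form a set with empty interior;
\item[(d)] a general convergence theorem for Robbins--Monro schemes with such a Lyapunov function (Theorem 2 of \cite{DLM});
\item[(e)] the passage from the critical points of $V$ to the zeros of $h$.
\end{itemize}
Step 1 above is the counterpart of (a). Items (b) to (e) are all replaced by the bounds \eqref{eq:KL} and Steps 2 and 3. Item (c) is the reason for (SAEM2), which asks for $\sum_im_i\ge n$ derivatives; our proof uses first derivatives only.

The analyses of \cite{KMMW,DFMW,RoS} expand the Lyapunov function along the iterates. They rely on a Lipschitz gradient and on a quantitative descent condition; for instance, \cite{RoS} assumes a negative definite Hessian at the maximisation step. For $V$, such an expansion controls $\langle\partial_sV,h\rangle$. In the example above this quantity vanishes at points where $h$ does not, so (e) would remain to be done. In contrast, \eqref{eq:key} controls all of $h$, without any nondegeneracy condition.

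Finally, the non-convex analysis of \cite{Mairal} keeps the noise inside the averaged bound. It uses strongly convex surrogates, an empirical process inequality, a quasi-martingale theorem and the condition $\sum_k\gamma_k^2\sqrt k<\infty$. Here the bound is maximised after the noise has been removed. The noise then appears only through $K(\theta_k,\tau_k)$, which is quadratic in $e^k$, so that $\sum_k\gamma_k^2<\infty$ suffices.

\section{Conclusion and discussion}

We have proved the convergence theorem of \cite{DK} without assumptions (M4) and (SAEM2), and without the general theory of stochastic approximation. Taking $n=1$, that is, treating the whole data set as one individual, the same argument proves that the ordinary SAEM iterates of \cite{DLM} approach the stationary points of the log-likelihood.

As in the original statement, the statistics are assumed to stay in a compact set, which may be random, and the latent variables are simulated exactly. The simulation scheme enters only through \eqref{eq:noise}, so the conclusion holds for any other scheme for which \eqref{eq:noise} can be checked. The asymptotic normality of the averaged iterates (Theorem 3.5 of \cite{DK}) is a separate statement under further assumptions, and is not considered here.

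\section{Appendix}

We restate the assumptions of \cite{DK}, which are adapted from \cite{DLM}, under their original labels. Let $\Fr_k$ be the $\sigma$-algebra generated by $s^0,Z^1,\dots,Z^k$. Theorem \ref{thm:main} uses the following.
\begin{itemize}
\item \textbf{(M1')} The set $\Theta$ is open and \eqref{eq:model} holds, each $S_i$ being a Borel map from $\R^{d_i}$ into the open set $\Sr_i$. The set $\Sr$ contains the convex hull of the range of $S$, and $S$ is integrable under every $p(\cdot;\theta)$.
\item \textbf{(M2')} Each $\psi_i$ and each $\phi_i$ is of class $C^2$. (Class $C^1$ is enough for our proof.)
\item \textbf{(M3)} The map $\bar s:\Theta\to\Sr$ is of class $C^1$.
\item \textbf{(M5)} Some map $\hat\theta:\Sr\to\Theta$ of class $C^1$ satisfies $L(s;\hat\theta(s))=\max_{\theta\in\Theta}L(s;\theta)$ for every $s\in\Sr$.
\item \textbf{(SAEM1)} The step sizes lie in $[0,1]$, with $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.
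\item \textbf{(SAEM3)} Given $\Fr_k$, the variable $Z^{k+1}$ has density $p(\cdot;\theta_k)$.
\item \textbf{(SAEM4)} Under every $p(\cdot;\theta)$, $S(Z)$ is square integrable, and its covariance matrix depends continuously on $\theta$.
\end{itemize}
The next three are mentioned in the text but are not needed for Theorem \ref{thm:main}.
\begin{itemize}
\item \textbf{(M4)} The function $l$ is of class $C^1$, and $\int\prod_if_i(z_i;\theta)\,\mu(dz)$ may be differentiated under the integral sign.
\item \textbf{(SAEM2)} Both $l$ and $\hat\theta$ have derivatives up to order $m=\sum_im_i$.
\item \textbf{(LOC1)} The set $\Lr$ has finite intersection with every compact subset of $\Theta$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Louis} Louis, T. A. (1982) Finding the observed information matrix when using the EM algorithm, Journal of the Royal Statistical Society, Series B, \textbf{44}(2), 226--233.

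\bibitem{DK} Delattre, M. and Kuhn, E. (2019) Estimating Fisher information matrix in latent variable models based on the score function, arXiv:1909.06094.

\bibitem{DK23} Delattre, M. and Kuhn, E. (2023) Computing an empirical Fisher information matrix estimate in latent variable models through stochastic approximation, Computo. \url{https://doi.org/10.57750/r5gx-jk62}

\bibitem{DLM} Delyon, B., Lavielle, M. and Moulines, E. (1999) Convergence of a stochastic approximation version of the EM algorithm, Annals of Statistics, \textbf{27}(1), 94--128.

\bibitem{KL} Kuhn, E. and Lavielle, M. (2004) Coupling a stochastic approximation version of EM with an MCMC procedure, ESAIM: Probability and Statistics, \textbf{8}, 115--131.

\bibitem{CM} Capp\'e, O. and Moulines, E. (2009) On-line expectation--maximization algorithm for latent data models, Journal of the Royal Statistical Society, Series B, \textbf{71}(3), 593--613.

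\bibitem{KMMW} Karimi, B., Miasojedow, B., Moulines, E. and Wai, H.-T. (2019) Non-asymptotic analysis of biased stochastic approximation scheme, arXiv:1902.00629.

\bibitem{DFMW} Dieuleveut, A., Fort, G., Moulines, E. and Wai, H.-T. (2023) Stochastic approximation beyond gradient for signal processing and machine learning, arXiv:2302.11147.

\bibitem{RoS} Rohleff, J. and Schropp, J. (2026) From the ELBO to maximum likelihood: convergence of variational autoencoders for nonlinear mixed-effects modeling, arXiv:2611.32372.

\bibitem{DLR} Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977) Maximum likelihood from incomplete data via the EM algorithm, Journal of the Royal Statistical Society, Series B, \textbf{39}(1), 1--38.

\bibitem{NH} Neal, R. M. and Hinton, G. E. (1998) A view of the EM algorithm that justifies incremental, sparse, and other variants, in Learning in Graphical Models, Springer, 355--368.

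\bibitem{MBPS} Mairal, J., Bach, F., Ponce, J. and Sapiro, G. (2010) Online learning for matrix factorization and sparse coding, Journal of Machine Learning Research, \textbf{11}, 19--60.

\bibitem{Mairal} Mairal, J. (2013) Stochastic majorization-minimization algorithms for large-scale optimization, Advances in Neural Information Processing Systems, \textbf{26}. arXiv:1306.4650.

\bibitem{Tsitsiklis} Tsitsiklis, J. N. (1994) Asynchronous stochastic approximation and Q-learning, Machine Learning, \textbf{16}, 185--202.

\bibitem{Stuart} Stuart, A. M. (2010) Inverse problems: a Bayesian perspective, Acta Numerica, \textbf{19}, 451--559.

\bibitem{RS} Robbins, H. and Siegmund, D. (1971) A convergence theorem for non negative almost supermartingales and some applications, in Optimizing Methods in Statistics, Academic Press, 233--257.

\end{thebibliography}

\end{document}
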